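# Understanding the Shared Fixed Points of Approximate Policy and Value Iteration through a Sum of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating on-policy evaluation with greedification can lead to the worst possible policy. Young and Sutton (2020) demonstrated this for approximate policy iteration and carried it over to approximate value iteration with a general result: if a linear approximator fits each deterministic policy exactly and uniquely on the states it visits, the two algorithms have the same fixed points. Their proof builds an auxiliary decision process and invokes a contraction theorem for projected Bellman operators. We prove the full statement in a few lines, using no outside theorem. At a fixed point of value iteration, the derivative of the objective along the evaluation error is zero. Over an episode, this derivative telescopes into a sum of squares, so the error vanishes. The argument also closes a gap, since the contraction used in the original proof can fail without discounting. Finally, we reduce the accompanying counterexamples from five states and three parameters to three states and one parameter.

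## 1 Introduction

Much of the theory of reinforcement learning with function approximation rests on contraction mappings. With discounting, the projected Bellman operator of a policy contracts in the norm weighted by that policy's stationary distribution (Tsitsiklis & Van Roy, 1997). Undiscounted episodic problems are more delicate, but questions about fixed points alone may not need a contraction at all.

Young and Sutton (2020) study such a question. Following work on policy oscillation by Gordon (1996) and de Farias and Van Roy (2000), they give examples in which approximate policy iteration (API) oscillates, has several fixed points, or settles on the worst policy. Their Proposition 1 shows that approximate value iteration (AVI) shares these fixed points. Gopalan and Thoppe (2022) and Lim and Lee (2025) give related examples for Q-learning. Our subject is this proposition, for which the original proof is the only one we know of.

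The harder direction of that proof is delegated to the uniqueness of the linear temporal-difference (TD) fixed point. For finite episodic problems, uniqueness follows from the work of Sutton (1988), who establishes positive definiteness of the relevant matrix by symmetrizing it and applying a diagonal dominance criterion. It also follows from Bertsekas (2012), who uses an eigenvalue argument to obtain a contraction in a different norm. Either result could complete the original proof. We need neither, and we use no matrices, projection operators or auxiliary decision process.

The work closest to our argument is that of Ollivier (2018) and Liu and Olshevsky (2020). For stationary chains, they relate the expected TD update to the Dirichlet form of the error, that is, its mean squared change over a transition. Our Equation 4 is an episodic version of the classical identity behind their results, and we do not claim the identity as new. Our contribution is to show that, written along a single episode, it is elementary and is all the proposition requires.

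## 2 Background

We consider an undiscounted episodic Markov decision process (MDP) with a fixed initial distribution, finitely many actions, and a finite or countable set $\mathcal S$ of nonterminal states. Episodes end at a random time $T$ with $\mathbb E_\pi[T]<\infty$ for each policy $\pi$. Every function of the state is taken to be zero at the terminal state.

The Bellman operators are

$$
B_\pi v(s)=\mathbb E_\pi[R_{t+1}+v(S_{t+1})\mid S_t=s],
$$

$$
B^\star v(s)=\max_a\mathbb E[R_{t+1}+v(S_{t+1})\mid S_t=s,A_t=a].
$$

The expected return $v_\pi$ satisfies $v_\pi=B_\pi v_\pi$. We write $\mathrm{Greedy}(v)$ for the deterministic policy attaining the maximum in $B^\star v$, with a fixed rule for ties.

The on-policy distribution $\mu_\pi(s)$ is the expected number of visits to $s$ in an episode, divided by $\mathbb E_\pi[T]$. This normalization does not affect minimizers, so we work with

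$$
\langle f,g\rangle_\pi=\mathbb E_\pi\Big[\sum_{t=0}^{T-1}f(S_t)g(S_t)\Big]=\mathbb E_\pi[T]\sum_s\mu_\pi(s)f(s)g(s)
$$

and $\|f\|_\pi^2=\langle f,f\rangle_\pi$. Call $s$ *visited* if $\mu_\pi(s)>0$. Under $\pi$, every possible successor of a visited state is visited or terminal.

Let $\hat v_\theta$, for $\theta\in\mathbb R^n$, be a function approximator. Given the current $\pi$ and $\theta$, the evaluation steps of the two algorithms are

$$
\begin{aligned}
\text{API:}\quad&\theta\leftarrow\operatorname*{argmin}_{\theta'}\|\hat v_{\theta'}-v_\pi\|_\pi^2,\\
\text{AVI:}\quad&\theta\leftarrow\operatorname*{argmin}_{\theta'}\|\hat v_{\theta'}-B^\star\hat v_\theta\|_\pi^2 .
\end{aligned}
$$

Each alternates its evaluation step with the greedification step $\pi\leftarrow\mathrm{Greedy}(\hat v_\theta)$. A function $\hat v_\theta$ is a *fixed point* if greedifying and then evaluating returns the same function on all of $\mathcal S$.

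We take these objectives to be finite for all parameters. This is automatic for finite $\mathcal S$. For infinite $\mathcal S$ it plays the role of the square-integrability of features assumed by Tsitsiklis and Van Roy (1997), on whom the original proof relies. Section 5 shows that the proposition is false without it.

## 3 The Issue with Greedification in Three States

We first give small instances of the behaviours the proposition concerns. We keep Young and Sutton's design of one choice between two paths, but replace their state aggregation with a single linear feature $x$, so that $\hat v_\theta=\theta x$.

Episodes start in $\mathsf A$, where action $l$ leads to $\mathsf B$ and action $r$ leads to $\mathsf C$. Both then terminate. For constants $b$ and $c$, the features are

$$
x(\mathsf A)=1,\qquad x(\mathsf B)=b,\qquad x(\mathsf C)=c.
$$

Both rewards on the left path are $0$. The rewards on the right path are $1-c$ and then $c$. The deterministic policies $\pi_l$ and $\pi_r$ therefore have returns $0$ and $1$. Each is fitted exactly on its own path by a unique parameter, namely $\theta^*_{\pi_l}=0$ and $\theta^*_{\pi_r}=1$. Greedification at $\mathsf A$ compares

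$$
\hat q(l)=b\theta\qquad\text{with}\qquad\hat q(r)=1+c(\theta-1).\tag{1}
$$

### Oscillating Counterexample

For $(b,c)=(2,0)$, Equation 1 compares $2\theta$ with $1$. Evaluating $\pi_l$ makes $r$ greedy, and evaluating $\pi_r$ makes $l$ greedy. API alternates forever.

### Multiple Fixed Point Counterexample

For $(b,c)=(0,2)$, it compares $0$ with $2\theta-1$. Each policy is greedy for its own evaluation, so $\theta=0$ and $\theta=1$ both give fixed points.

### Worst-Case Counterexample

For $(b,c)=(2,3)$, it compares $2\theta$ with $3\theta-2$. The optimal policy is greedy for $\theta>2$, and the worst policy is greedy for $\theta<2$. For a policy choosing $r$ with probability $\rho$, API minimizes

$$
(\theta-\rho)^2+4(1-\rho)\theta^2+9\rho(\theta-1)^2.\tag{2}
$$

The minimizer is a weighted average of $\rho$, $0$ and $1$, so it is at most $1$. From any initial policy, API thus reaches the worst policy in one round and stays there. Yet the optimal policy is representable as a greedy policy and can be evaluated with zero on-policy error. Scaling up the rewards makes the loss in return arbitrarily large.

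## 4 Why do API and AVI Share their Fixed Points?

We now turn to arbitrary MDPs.

**Proposition 1** (Young & Sutton, 2020). *Suppose that for each deterministic policy $\pi$, exactly one parameter $\theta^*_\pi$ satisfies $\|\hat v_{\theta^*_\pi}-v_\pi\|_\pi=0$. Then:*

*(i) All fixed points of API are fixed points of AVI.*

*(ii) The converse holds when $\hat v_\theta(s)=\theta\cdot x(s)$ for features $x(s)\in\mathbb R^n$.*

*Proof.* Let $v=\hat v_\theta$, $\pi=\mathrm{Greedy}(v)$ and $e=v-v_\pi$. Write $e_t=e(S_t)$ along an episode of $\pi$, so that $e_T=0$. Since $B^\star v=B_\pi v$ and $v_\pi=B_\pi v_\pi$,

$$
v(s)-B^\star v(s)=\mathbb E_\pi[e_t-e_{t+1}\mid S_t=s].\tag{3}
$$

(i) If $v$ is a fixed point of API, then $v=\hat v_{\theta^*_\pi}$, so $e=0$ on visited states. By Equation 3, $B^\star v=v=v_\pi$ on those states. AVI therefore minimizes the same objective as API. Its only minimizer is $\theta^*_\pi$, so AVI returns $v$.

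(ii) Let $v$ be a fixed point of AVI. On visited states $e=(\theta-\theta^*_\pi)\cdot x$, so the AVI objective at the parameter $\theta+\epsilon(\theta-\theta^*_\pi)$ is $\|v+\epsilon e-B^\star v\|_\pi^2$. This quadratic in $\epsilon$ is minimized at $0$, so its derivative there vanishes:

$$
\begin{aligned}
0&=2\langle e,\,v-B^\star v\rangle_\pi\\
&=\mathbb E_\pi\Big[\sum_{t=0}^{T-1}2e_t(e_t-e_{t+1})\Big]\\
&=\mathbb E_\pi\Big[e_0^2+\sum_{t=0}^{T-1}(e_t-e_{t+1})^2\Big].
\end{aligned}\tag{4}
$$

The second line follows from Equation 3 by conditioning on $S_t$. The third telescopes the identity $2y(y-z)=y^2-z^2+(y-z)^2$, using $e_T=0$. Every square must vanish, so $e_0=e_1=\dots=e_T=0$ almost surely. Hence $\|v-v_\pi\|_\pi=0$, which gives $\theta=\theta^*_\pi$, and API returns $v$. ∎

For infinite $\mathcal S$, conditioning term by term is justified by absolute convergence. Indeed, $\sum_{t<T}|e_te_{t+1}|\le\sum_{t<T}e_t^2$, and the expectation of the right side is the finite API objective.

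This proof avoids two steps of the original that do not hold as written, although the proposition itself is correct.

- The original proof of (ii) asserts that the projected Bellman operator contracts in the $\mu_\pi$-weighted norm. Take two states visited in succession before termination, with zero rewards and a tabular representation. The states have equal weight. The operator fixes $(0,0)$ and sends $(0,1)$ to $(1,0)$, so it preserves the distance between these two inputs.
- The original proof of (i) passes through $v_\pi=B^\star v_\pi$ on visited states. At our worst-case fixed point, $v_{\pi_l}(\mathsf A)=0$ while $B^\star v_{\pi_l}(\mathsf A)=1$. Equation 3 applies $B^\star$ only to $v$, the function for which $\pi$ is greedy.

Proposition 1 applies to all three examples of Section 3, and for them we can also describe the trajectories of AVI. After the first round the policy is greedy for $\theta$, and the least-squares update is

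$$
\theta'=\frac{b}{1+b^2}\,\theta\quad\text{under }\pi_l,\qquad
\theta'-1=\frac{c}{1+c^2}\,(\theta-1)\quad\text{under }\pi_r .
$$

Both factors lie in $[0,\tfrac12]$, so each update moves $\theta$ at least halfway to $\theta^*_\pi$ without passing it. Each policy is greedy on a half-line of parameters. If $\pi$ is strictly greedy at $\theta^*_\pi$, then once selected it is kept, and $\theta\to\theta^*_\pi$. If the other policy is strictly greedy there, $\pi$ is abandoned after finitely many rounds. From every initialization, AVI therefore switches policy forever in the first example, converges to one of the two fixed points in the second, and converges to the worst policy in the third.

## 5 How General is the Argument?

Linearity was used only to move $v$ along $e$. It suffices that the class of functions contains the segment from $v$ to $\hat v_{\theta^*_\pi}$. Then every $\epsilon\in[-1,0]$ is available, and minimality gives $\langle e,v-B^\star v\rangle_\pi\le0$. The squares in Equation 4 must again vanish. Part (ii) thus holds for every convex class of functions. For discounted policy evaluation, van der Laan and Kallus (2025) treat closed convex classes by a contraction argument.

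Some restriction on the class is necessary. Consider one state with one action and zero reward, which repeats with probability $3/4$ and otherwise terminates. Let $\hat v_\theta=0$ if $\theta=0$, and $\hat v_\theta=1$ otherwise. The hypothesis of Proposition 1 holds, and $0$ is the only fixed point of API. However, the value $1$ has AVI target $3/4$, whose best approximation is $1$. It is therefore a fixed point of AVI.

Finiteness of the objectives cannot be dropped either. Let the states be $1,2,\dots$, with transitions $s\to s-1$, terminal state $0$, zero rewards and feature $x(s)=s$. Start in $s$ with probability proportional to $s^{-3}$. Then $\mathbb E[T]<\infty$, $\mu(s)$ is of order $s^{-2}$, and $\theta=0$ is the unique exact fit. The AVI objective is proportional to

$$
\sum_s\mu(s)\big((\theta'-\theta)s+\theta\big)^2,
$$

which is finite only at $\theta'=\theta$. Every $\theta$ then gives a fixed point of AVI, while only $\theta=0$ gives one of API.

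## 6 Conclusion

When each policy can be fitted exactly on the states it visits, the evaluation error is itself a direction in which a linear approximator can move. At a fixed point of AVI, the derivative in that direction is both zero and a sum of squares, so the error is zero throughout the episode. This is all that is needed to show that bootstrapping adds no fixed points. The argument does not force accuracy at unvisited states, and three states with one parameter are enough for the error there to lead both algorithms to the worst policy.

## References

Bertsekas, D. P. (2012). *Dynamic Programming and Optimal Control, Vol. II* (4th ed.). Athena Scientific.

de Farias, D. P., & Van Roy, B. (2000). On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105(3), 589–608.

Gopalan, A., & Thoppe, G. (2022). Does DQN learn? arXiv:2205.13617.

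Gordon, G. J. (1996). *Chattering in SARSA(λ)*. Technical report, Carnegie Mellon University.

Lim, H.-D., & Lee, D. (2025). Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865.

Liu, R., & Olshevsky, A. (2020). Temporal difference learning as gradient splitting. arXiv:2010.14657.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 9–44.

Tsitsiklis, J. N., & Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 674–690.

van der Laan, L., & Kallus, N. (2025). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

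Young, K., & Sutton, R. S. (2020). Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268.
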